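# A Short Proof of Privacy for the Differentially Private WordPiece Histogram

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentially private WordPiece algorithm of Hoory et al. (2021) rests on one theorem: a word histogram becomes private when its nonzero entries receive Gaussian noise and its small entries are erased. The proofs of this kind of result that we know import a separate privacy theorem for the Gaussian mechanism. In this work we give a complete proof from a quadratic identity, the weighted AM–GM inequality and a union bound. It uses no result about differential privacy and no estimate of a Gaussian tail. It gives the original constants, and it also yields the sharper corollary used to train the vocabulary. The printed theorem needs two corrections, and we show that it is false without either one: its $\operatorname{erf}^{-1}$ must be the normal quantile function, and $\epsilon$ cannot be arbitrarily large. Our range of $\epsilon$ strictly contains the range that the original proof supports.

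## 1 Introduction

A language model trained on sensitive text can reveal that text through its vocabulary as well as through its weights. Hoory et al. (2021) address this by running WordPiece on a noisy, thresholded word histogram. Their Theorem 1 asserts that this histogram is $(\epsilon,\delta)$-differentially private, and their Corollary 1 improves the constants for word counts.

Their proof treats old and new words as two mechanisms and composes the two guarantees. It is short because the analysis of the old words is delegated to the Gaussian mechanism theorem of Dwork and Roth (2014), which contains most of the work. The corollary needs a further argument with second derivatives.

Here we prove both statements directly from the definition of privacy. The observation is that a Gaussian density is, up to an explicit factor, a geometric mean of two translates on opposite sides of it. One translate is the density for the neighboring dataset. AM–GM turns the geometric mean into a sum of two terms, which integrate to the multiplicative and the additive term in the definition of privacy (Section 3.2). The theorem then follows in one chain of inequalities (Section 3.3).

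**The statement being proved.** We make two corrections to the printed theorem. First, we write $\Phi^{-1}$, the standard normal quantile function, in place of $\operatorname{erf}^{-1}$. This is how the original proof uses the symbol. Second, the original statement omits the hypothesis $\epsilon<1$ of the Gaussian mechanism theorem that it cites. We impose a weaker hypothesis, which allows every $\epsilon\le 1$, and every $\epsilon\le4.8$ when $\delta=10^{-9}$. We also give a guarantee that holds for all parameters. Appendix A gives a counterexample to each uncorrected version.

## 2 Previous Work

### 2.1 Releasing Histograms over Unknown Domains

As in the proof of Hoory et al. (2021), two datasets are *neighbors* if one is obtained from the other by adding a single record.

**Definition 1** ($(\epsilon,\delta)$-DP)**.** *A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if every ordered pair of neighbors $D,D'$ and every measurable set $S$ satisfy*
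$$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta .$$

Thresholding noisy counts goes back to Korolova et al. (2009), and Gopi et al. (2020) analyze a Gaussian version. Karrer et al. (2022) give an exact analysis for counts, using privacy loss random variables. Rogers (2023) combines a conditioning lemma with concentrated differential privacy. The recent analysis of Lebeda et al. (2026, Lemma 7) again relies on the theorem of Dwork and Roth.

The simplest earlier argument we know, and the closest to ours, is that of Chen et al. (2025, Theorem 3.3) for a closely related mechanism. They imagine noise on absent words too, apply the Gaussian mechanism theorem of Balle and Wang (2018), and finish by composition. We borrow their device of adding noise to absent words. The union bound over new words is standard and appears in Hoory et al. (2021).

### 2.2 Analyzing Gaussian Noise

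Each of these arguments needs a theorem about Gaussian noise, and there are two usual ways to obtain one. The first reduces privacy to the tails of a log-likelihood ratio, identifies its distribution, and estimates or evaluates those tails (Dwork and Roth, 2014, Theorem A.1; Balle and Wang, 2018). The second computes a Rényi divergence (Bun and Steinke, 2016; Mironov, 2017) and applies a conversion theorem (Asoodeh et al., 2020; Canonne et al., 2020).

Our Lemma 1 descends from the second approach. Its quadratic identity is the completion of the square behind the Gaussian Rényi divergence. Once integrated, the lemma gives a slightly weakened Gaussian case of Canonne et al. (2020, Proposition 12 and Corollary 13), so we claim no new bound for Gaussian noise. Our contribution is the pointwise AM–GM argument that replaces this machinery, and the observation that it gives the constants of both the theorem and the corollary of Hoory et al.

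## 3 Proving the Privacy of the Histogram

### 3.1 Problem Formulation

Let $X$ be a set of words. A dataset $D$ is a finite sequence of records $v\in X^N$, and $\operatorname{supp}(v)$ is the set of words occurring in $v$. Fix a function $f:X^N\to\mathbb R^X$, a noise level $\sigma>0$ and a threshold $C$. The histogram $h(D)$ is computed in three steps:

1. Form the sum $H(D)=\sum_{v\in D}f(v)$.
2. Add independent $\mathcal N(0,\sigma^2)$ noise to each nonzero coordinate.
3. Replace each coordinate that is smaller than $C$ by $0$.

Logarithms are natural, and $\Phi$ is the standard normal distribution function.

### 3.2 Comparing three Gaussian densities

For $a\in\mathbb R^d$, write $p_a(y)=(2\pi\sigma^2)^{-d/2}e^{-\|y-a\|_2^2/2\sigma^2}$.

**Lemma 1.** *Let $\epsilon,\lambda>0$ and $a,b\in\mathbb R^d$ satisfy $\lambda\|a-b\|_2^2\le\epsilon\sigma^2$, and put $c=a+\lambda(a-b)$. Then, at every point of $\mathbb R^d$,*
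$$p_a\le e^\epsilon p_b+\gamma\,p_c,\qquad\text{where }\ \gamma=\frac{e^{(1-\lambda)\epsilon/2}}{\lambda}.$$

*Proof.* Since $y-b=(y-a)+(a-b)$ and $y-c=(y-a)-\lambda(a-b)$, the cross terms cancel in
$$\lambda\|y-b\|_2^2+\|y-c\|_2^2=(1+\lambda)\left(\|y-a\|_2^2+\lambda\|a-b\|_2^2\right).$$
Dividing by $-2\sigma^2$, exponentiating and using the hypothesis gives
$$p_a^{1+\lambda}\le e^{(1+\lambda)\epsilon/2}\,p_b^\lambda\,p_c=(e^\epsilon p_b)^\lambda\,(\lambda\gamma\,p_c).$$
AM–GM with weights $\frac\lambda{1+\lambda}$ and $\frac1{1+\lambda}$ now gives $p_a\le\frac{\lambda}{1+\lambda}\,(e^\epsilon p_b+\gamma\,p_c)$. □

### 3.3 Deriving the privacy guarantee

**Theorem 1.** *Let $k,m,\sigma>0$ and $0<\delta<1$, and let*
$$\epsilon=\frac k\sigma\sqrt{2\log(2.5/\delta)},\qquad C\ge m+\sigma\,\Phi^{-1}\!\left(1-\frac{\delta}{2N}\right).$$
*Suppose that $\|f(v)\|_2\le k$, $\|f(v)\|_\infty\le m$ and $\operatorname{supp}(f(v))\subseteq\operatorname{supp}(v)$ for every $v\in X^N$. Then $h$ is $(\epsilon,\delta)$-DP, provided that*
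$$\epsilon e^{\epsilon/2}\le2.5\log(2.5/\delta).\tag{1}$$

Condition (1) holds for every $\epsilon\le1$, because $\sqrt e<2.5\log2.5$.

*Proof.* Let $D,D'$ be neighbors, in either order, that differ by the record $v$. Put $a=H(D)$ and $b=H(D')$, so that $a-b=\pm f(v)$. We keep only the finitely many words occurring in $D$ or $D'$, since all other output coordinates are zero.

Let $T_a(y)$ retain the coordinates $y_x$ with $a_x\ne0$ and $y_x\ge C$, and set the others to zero. If $Y$ has density $p_a$, then $T_a(Y)$ is distributed as $h(D)$. The same holds for $T_b$, $p_b$ and $h(D')$.

Let $E$ be the set of words $x$ for which exactly one of $a_x,b_x$ is zero. Since $a-b=\pm f(v)$, we have $|E|\le N$, and $a_x\le m$ for all $x\in E$. Now $T_a(Y)=T_b(Y)$ unless $Y_x\ge C$ for some $x\in E$. By the choice of $C$ and the union bound, this exception has probability at most $N\cdot\frac{\delta}{2N}$. Applying Lemma 1 with $\lambda=\epsilon\sigma^2/k^2$, and using $\int p_c=1$, we obtain
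$$\Pr[h(D)\in S]\;\le\;\frac\delta2+\int_{T_b^{-1}(S)}p_a\;\le\;\frac\delta2+e^\epsilon\Pr[h(D')\in S]+\gamma.\tag{2}$$
Finally, $\lambda\epsilon=2\log(2.5/\delta)$, so (1) gives
$$\gamma=\frac{\epsilon e^{\epsilon/2}}{\lambda\epsilon}\,e^{-\lambda\epsilon/2}\le1.25\cdot\frac{\delta}{2.5}=\frac\delta2.\qquad\square$$

The proof handles adding and removing a record at once. It also allows $f$ to take negative values, in which case adding a record can cancel an existing entry.

**Larger values of $\epsilon$.** Without (1), the histogram is still $(\epsilon+k^2/\sigma^2,\delta)$-DP. To see this, apply Lemma 1 in (2) with $\epsilon+k^2/\sigma^2$ and $\lambda+1$ in place of $\epsilon$ and $\lambda$. Its hypothesis still holds, and the new $\gamma$ is at most $e^{-\lambda\epsilon/2}=\delta/2.5$.

The vocabulary is trained with the function $f$ that counts each distinct word of a record once. For this function, $\delta$ need not be halved.

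**Corollary 1.** *Let $f(v)$ be the indicator vector of $\operatorname{supp}(v)$. Let $\sigma>0$ and $0<\delta<1$, and let*
$$\epsilon=\frac{\sqrt N}\sigma\sqrt{2\log(1.25/\delta)},\qquad C\ge1+\sigma\,\Phi^{-1}(1-\delta/N).$$
*If $\epsilon e^{\epsilon/2}\le2.5\log(1.25/\delta)$, then $h$ is $(\epsilon,\delta)$-DP.*

The condition holds for every $\epsilon\le1$ throughout the range $\delta<1.25e^{-3/2}$ considered by Hoory et al. The proof is a small change to the one above and appears in Appendix B.

**Parameters for the vocabulary.** Hoory et al. take $N=256$, $\sigma=200$ and $\delta=10^{-9}$. For these values, Corollary 1 gives $\epsilon<0.518$ with $C=1370$. Their reported threshold, $C=982.5$, is the value of the formula with the literal inverse error function. At that threshold, a word of count one is released with probability $1-\Phi(4.9075)>4.5\cdot10^{-7}$. A record of 256 distinct new words therefore has some word released with probability above $10^{-4}$, so the histogram does not achieve $\delta=10^{-9}$. This calculation concerns the histogram itself, and we make no claim about leakage from the vocabulary computed from it.

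## 4 Discussion and Future Work

We have proved the privacy of the WordPiece histogram without a Gaussian mechanism theorem, a composition theorem or a conversion between privacy definitions. The usual steps inside the Gaussian analysis are absent as well: there is no reduction to one dimension, no privacy loss distribution, no tail estimate and no optimization. Beyond the definition of $\Phi^{-1}$, the proof uses only the formula for the Gaussian density and the fact that it integrates to one.

Condition (1) is sufficient, and we do not claim that it is necessary. When the smallest possible noise matters, the exact accounting of Karrer et al. (2022) is preferable. It would be interesting to know whether a pointwise inequality with a few more translates can approach that accounting while remaining this short.

## References

Shahab Asoodeh, Jiachun Liao, Flavio P. Calmon, Oliver Kosut, and Lalitha Sankar. 2020. A better bound gives a hundred rounds: Enhanced privacy guarantees via $f$-divergences. In *ISIT*.

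Borja Balle and Yu-Xiang Wang. 2018. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In *ICML*.

Mark Bun and Thomas Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *arXiv:1605.02065*.

Clément L. Canonne, Gautam Kamath, and Thomas Steinke. 2020. The discrete Gaussian for differential privacy. In *NeurIPS*. Full version, *arXiv:2004.00010*.

Justin Y. Chen, Vincent Cohen-Addad, Alessandro Epasto, and Morteza Zadimoghaddam. 2025. Scalable private partition selection via adaptive weighting. *arXiv:2502.08878*.

Cynthia Dwork and Aaron Roth. 2014. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407.

Sivakanth Gopi, Pankaj Gulhane, Janardhan Kulkarni, Judy Hanwen Shen, Milad Shokouhi, and Sergey Yekhanin. 2020. Differentially private set union. *arXiv:2002.09745*.

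Shlomo Hoory, Amir Feder, Avichai Tendler, et al. 2021. Learning and evaluating a differentially private pre-trained language model. In *Findings of EMNLP*, pages 1178–1189.

Brian Karrer, Daniel Kifer, Arjun Wilkins, and Danfeng Zhang. 2022. Exact privacy analysis of the Gaussian sparse histogram mechanism. *arXiv:2202.01100*.

Aleksandra Korolova, Krishnaram Kenthapadi, Nina Mishra, and Alexandros Ntoulas. 2009. Releasing search queries and clicks privately. In *WWW*, pages 171–180.

Christian Janos Lebeda, David Erb, Tudor Cebere, and Aurélien Bellet. 2026. Lumberjack: Better differentially private random forests through heavy hitter detection in trees. *arXiv:2605.22756*.

Ilya Mironov. 2017. Rényi differential privacy. In *CSF*, pages 263–275.

Ryan Rogers. 2023. A unifying privacy analysis framework for unknown domain algorithms in differential privacy. *arXiv:2309.09170*.

Jun Zhao et al. 2019. Reviewing and improving the Gaussian mechanism for differential privacy. *arXiv:1911.12060*.

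## A Why both corrections are needed

In both examples $N=1$, $f(v)$ is the indicator vector of the word $v$, $k=m=2$ and $\delta=0.01$. The strict norm bounds of the printed theorem are then satisfied.

### A.1 The threshold

Take $\sigma=10$, so that $\epsilon<0.67$. Since $\operatorname{erf}(2)>0.995$, the literal threshold is
$$C=2+10\operatorname{erf}^{-1}(0.995)<22.$$
Let the word $x$ occur once in $D$, and let $D'$ omit that record. The event that coordinate $x$ of the output is nonzero has probability $0$ under $D'$. Under $D$ it has probability at least $1-\Phi(2.1)>0.017>\delta$. Hence $h$ is not $(\epsilon,\delta)$-DP.

### A.2 The range of $\epsilon$

The classical Gaussian calibration is known to fail for large $\epsilon$ (Balle and Wang, 2018; Zhao et al., 2019), and the failure persists after thresholding. Let $x$ occur four times in $D$ and three times in its neighbor $D'$, and let $\sigma\to0$. Under either reading of the threshold formula, $C\to2$.

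Let $S$ be the event that coordinate $x$ of the output is at least $4$. For small $\sigma$ we have $\Pr[h(D)\in S]=1/2$. On the other hand, $\epsilon<7/\sigma$, so
$$e^\epsilon\Pr[h(D')\in S]=e^\epsilon\left(1-\Phi(1/\sigma)\right)\le e^{7/\sigma-1/(2\sigma^2)}\longrightarrow0.$$
Hence $h$ is not $(\epsilon,\delta)$-DP once $\sigma$ is small enough.

## B The sharper bound for word counts

The factor $1/\lambda$ in Lemma 1 lets us charge $\delta/N$ to each word of the record, whether or not that word is new.

*Proof of Corollary 1.* Define $a,b,T_a,T_b$ and $E$ as in the proof of Theorem 1, and let $\ell=|E|$. For $x\in E$ we have $\{a_x,b_x\}=\{0,1\}$. Obtain $\tilde a,\tilde b$ from $a,b$ by setting all coordinates in $E$ to $1$. Then $\|\tilde a-\tilde b\|_2^2\le N-\ell$.

The map $T_a$ ignores the coordinates of $a$ that changed, and $T_b$ ignores those of $b$. So $h(D)$ is distributed as $T_a$ applied to a sample from $p_{\tilde a}$, and $h(D')$ as $T_b$ applied to a sample from $p_{\tilde b}$. The union bound over $E$ now gives
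$$\Pr[h(D)\in S]\le\frac{\ell}{N}\,\delta+\int_{T_b^{-1}(S)}p_{\tilde a}.$$

If $\ell=N$, then $\tilde a=\tilde b$, the integral equals $\Pr[h(D')\in S]$, and we are done. Otherwise, apply Lemma 1 to $\tilde a,\tilde b$ with $\lambda=\epsilon\sigma^2/(N-\ell)$. The integral is then at most $e^\epsilon\Pr[h(D')\in S]+\gamma$. Since $\lambda\epsilon=\frac{N}{N-\ell}\cdot2\log(1.25/\delta)$,
$$\gamma=\frac{\epsilon e^{\epsilon/2}}{\lambda\epsilon}\,e^{-\lambda\epsilon/2}\le1.25\,\frac{N-\ell}{N}\cdot\frac{\delta}{1.25}=\frac{N-\ell}{N}\,\delta .$$
The two additive terms sum to at most $\delta$. □
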